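# Sustained Oscillation and the Exact Rise-Over-Thermal Threshold for Local Stability of Load-Spillage Power Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—The load-spillage algorithm of Hande, Rangan, Chiang and Wu maximizes uplink utility under a rise-over-thermal (ROT) limit by updating loads and prices simultaneously. Its convergence theorem asks only that the two constant step sizes be sufficiently small. We show that this is not enough. In a four-cell network with proportionally fair utilities and a 10 dB limit, the SIRs fail to converge from an open set of initial states, for all small step sizes whose ratio lies in a certain interval.**

We then determine how far the guarantee can hold. If the utilities have curvature at least $c\ge0$ in log-SIR, the optimum is locally stable for all sufficiently small step sizes, in any ratio, whenever the ROT limit is below $\kappa^*(c)=(3+\sqrt{1+8c})^2/4$. For every utility that attains curvature $c$ and every larger limit, we construct a network in which the optimum is unstable for an interval of ratios, and in which periodic orbits occur at arbitrarily small step sizes. For the $\alpha$-fair utilities of Shannon rate with $\alpha\ge1$, the threshold is exactly 4, or 6.02 dB. Below 3.01 dB, for curvatures between 0 and 1, we prove convergence from any initial state once the step sizes are scaled down sufficiently.

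## I. Introduction

The iteration of Foschini and Miljanic [2] attains a given feasible vector of Signal-to-Interference Ratios (SIR). In a data network the SIRs must also be chosen. Hande, Rangan, Chiang and Wu [1] gave a distributed way to choose them, in which each link holds a *load* and a *price* and every iterate is an achievable SIR vector; see also the monograph [3]. Theorem 4 of [1] asserts that their main algorithm converges to the optimum when the load step $\delta_1$ and the price step $\delta$ are sufficiently small.

That proof has two parts. The first shows that the load update increases the Lagrangian when the prices are frozen. The second appeals to saddle-point theory to let loads and prices move together. For gradient dynamics this theory is well developed [4], [5], and constant gains can be scaled away [6]. Certain structured preconditioners are also covered [7]. However, the load update is an ascent direction that is not a gradient, and a change of price moves the SIRs immediately. These results therefore do not apply.

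Other work concerns different iterations. Huang, Berry and Honig [8] prove global convergence of interference pricing under power bounds, for the class of utilities that we use in Section IV-B. Möller et al. [9] study the interaction of a rate loop with an inner power loop, and He et al. [10] show that iterative water-filling can oscillate. We know of no earlier counterexample or stability threshold for the load-spillage algorithm.

We treat the interference-constrained case of [1], with ROT limit $\kappa$. Our results are the following.

- *Oscillation in four cells.* At 10 dB, with the logarithmic utility of rate, the SIRs can fail to converge on an open set of initial states and step-size ratios, however small the steps (Theorem 1).
- *Convergence below a threshold.* For $\kappa<\kappa^*(c)$, the optimum is locally stable even if each link chooses its own small step sizes (Theorem 2). For $\kappa<2$ and curvatures in $[0,1]$, convergence holds from any initial state for small enough steps (Theorem 3).
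- *Sharpness for each utility.* For every $\kappa>\kappa^*(c)$, local stability fails in some network whose links share one noise level and one prescribed utility attaining curvature $c$ (Theorem 4).
- *The cost of avoiding instability.* At a nondegenerate optimum, a normalized step ratio of at most $1/(2\kappa^2)$ restores local stability for small steps. The order $\kappa^{-2}$ cannot be improved (Theorem 5).

The threshold of 6.02 dB lies inside the range of 3 to 10 dB that [1] reports for commercial networks. Our examples refute Theorem 4 of [1] as a statement about all sufficiently small pairs $(\delta_1,\delta)$. They do not contradict a version in which the prices are made sufficiently slower than the loads.

Section II sets up the model and linearizes the algorithm. Section III gives the four-cell example. Sections IV and V treat the two sides of the threshold, and Section VI concludes. Supporting proofs are in the Appendices.

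## II. System Model and Local Dynamics

### A. System Setup

There are $M$ links, a nonnegative irreducible gain matrix $\mathbf G$ with zero diagonal, and a noise vector $\boldsymbol\eta\succ0$. Received powers $\mathbf p$ produce interference $\mathbf q=\mathbf{Gp}+\boldsymbol\eta$ and SIRs $\gamma_i=p_i/q_i$. Given $\kappa>1$, the problem is
$$\text{maximize }\sum_iU_i(\gamma_i)\quad\text{subject to }\ \mathbf q\preceq\kappa\boldsymbol\eta.\tag{1}$$
Throughout, $\rho=1-1/\kappa$ and $\mathrm i=\sqrt{-1}$. Utilities are smooth on $(0,\infty)$ and satisfy
$$w_i(\gamma):=\gamma U_i'(\gamma)>0,\qquad c_i(\gamma):=-\gamma w_i'(\gamma)/w_i(\gamma)\ge0.$$
We call $c_i$ the **curvature**. It is nonnegative exactly when $U_i$ is concave in $\log\gamma$.

The following is Algorithm 4, Case *Q*, of [1]. Interference is measured after the inner power control has settled.

*Algorithm LS:*

1) Compute the spillage $\mathbf r=\mathbf G^T(\mathbf s+\boldsymbol\nu)$ and assign $\gamma_i=s_i/r_i$.
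2) Measure $\mathbf q=(\mathbf I-\mathbf G\operatorname{diag}(\boldsymbol\gamma))^{-1}\boldsymbol\eta$.
3) Update the loads: $s_i\leftarrow s_i+\delta_1(w_i(\gamma_i)/q_i-s_i)$.
4) Update the prices: $\nu_i\leftarrow[\nu_i+\delta(q_i-\kappa\eta_i)]^+$.

We take $0<\delta_1<1$ and write $\tau=\delta/\delta_1$. The state space is $\Omega=\{\mathbf s\succ0,\ \boldsymbol\nu\succeq0,\ \boldsymbol\nu\ne0\}$. On $\Omega$ we have $(\mathbf s+\boldsymbol\nu)^T\mathbf G\operatorname{diag}(\boldsymbol\gamma)=\mathbf s^T$, so step 2 is well defined by the Perron-Frobenius theorem. At every state, $r_ip_i=s_iq_i$.

A fixed point satisfies complementary slackness and
$$w_i^*=s_i^*q_i^*=r_i^*p_i^*,\qquad w_i^*:=w_i(\gamma_i^*).$$
These are the KKT conditions of (1), which is a convex problem in $\log\mathbf p$. An optimum exists, since the feasible powers are bounded and $U_i(\gamma)\to-\infty$ as $\gamma\to0$. Thus fixed points exist and are optimal.

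### B. Normalized Coordinates

Fix a fixed point and let $A_{ij}=G_{ij}p_j^*/q_i^*$. Then
$$\sum_jA_{ij}=1-\frac{\eta_i}{q_i^*}\le\rho,\qquad\sum_i(w_i^*+\nu_i^*q_i^*)A_{ij}=w_j^*.\tag{2}$$
We use the inner product $\langle\mathbf u,\mathbf v\rangle=\sum_iw_i^*\bar u_iv_i$, with adjoint denoted by $\dagger$. Componentwise, put
$$Y=1+y=\frac p{p^*},\quad Z=1+z=\frac q{q^*},\quad S=1+\sigma=\frac s{s^*},\quad n=\frac{\nu-\nu^*}{s^*}.$$
The definitions of $\mathbf q$ and $\mathbf r$ become the exact relations
$$\mathbf z=\mathbf{Ay},\qquad S_iZ_i/Y_i-1=[\mathbf A^\dagger(\boldsymbol\sigma+\mathbf n)]_i.\tag{3}$$

**Lemma 1:** At every state,
$$\langle\mathbf z,\mathbf n\rangle=\sum_iw_i^*(Y_i-Z_i)(S_i/Y_i-1).\tag{4}$$
If $\psi\ge0$ is convex on $(-1,\infty)$ and $\psi(0)=0$, then
$$\sum_iw_i^*\rho\,\psi(z_i/\rho)\le\sum_iw_i^*\psi(y_i).\tag{5}$$
Moreover, $\|\mathbf A\|^2\le\rho$.

*Proof:* Substituting (3) into $\langle\mathbf z,\mathbf n\rangle=\langle\mathbf y,\mathbf A^\dagger(\boldsymbol\sigma+\mathbf n)\rangle-\langle\mathbf z,\boldsymbol\sigma\rangle$ gives (4). Jensen's inequality and the row sums in (2) give $\rho\psi(z_i/\rho)\le\sum_jA_{ij}\psi(y_j)$. Summing with weights $w_i^*$ and using the column sums gives (5). The same argument with $\psi(y)=|y|^2$, applied to an arbitrary vector, gives the norm bound. ■

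### C. Linearization

Let $\mathcal A=\{i:q_i^*=\kappa\eta_i\}$. Call the fixed point **regular** if $\nu_i^*>0$ on $\mathcal A$ and the rows of $\mathbf A$ indexed by $\mathcal A$ are linearly independent.

Near a regular fixed point, the face $\{\nu_i=0,\ i\notin\mathcal A\}$ is invariant. On this face Algorithm LS is the map $\mathbf u\mapsto\mathbf u+\delta_1f_\tau(\mathbf u)$, where $f_\tau$ is a smooth vector field, affine in $\tau$. Let $\mathbf J(\tau)$ be its Jacobian at the fixed point. If $\mathbf J(\tau)$ has an eigenvalue with positive real part, the fixed point is unstable for every $\delta_1$.

Let $\mathbf C=\operatorname{diag}(c_i(\gamma_i^*))$. Let $\mathbf D$ be diagonal, with entries $(q_i^*)^2/w_i^*$ on $\mathcal A$ and zero elsewhere. Define
$$\mathbf L=\mathbf I-\mathbf A,\qquad\mathbf H=\mathbf I-\mathbf A^\dagger\mathbf A+\mathbf L^\dagger\mathbf{CL},\qquad\mathbf B=\mathbf A^\dagger\mathbf{DA},$$
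$$\mathbf Q(\lambda)=\lambda^2\mathbf L+\lambda\mathbf H+\tau(\lambda+1)\mathbf B.\tag{6}$$
By Lemma 1, the eigenvalues of $\mathbf H$ are at least $1/\kappa$. The next two lemmas are proved in Appendix A.

**Lemma 2:** At a regular fixed point, $\mathbf J$ is nonsingular and
$$\det\mathbf Q(\lambda)=\lambda^{M-|\mathcal A|}\det\mathbf L\,\det(\lambda\mathbf I-\mathbf J).$$
Every root with $\operatorname{Re}\lambda\ge0$ satisfies $|\lambda|\le2/(1-\sqrt\rho)$.

**Lemma 3:** Let $\operatorname{Re}\ell>0$ and $h>0$. For $b>0$, let $\phi_b(\lambda)=\ell\lambda^2+(h+b)\lambda+b$.

(a) At most one root lies in the closed right half-plane, and none does for small $b$. For real $\omega$, the number $\mathrm i\omega$ is a root if and only if $b=\omega^2\operatorname{Re}\ell$ and $h+b=\omega\operatorname{Im}\ell$.

(b) Suppose that $\operatorname{Im}\ell>0$ and
$$(\operatorname{Im}\ell)^2>4h\operatorname{Re}\ell.\tag{7}$$
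Let $\omega_-<\omega_+$ solve $\omega^2\operatorname{Re}\ell-\omega\operatorname{Im}\ell+h=0$, and put $b_\pm=\omega_\pm^2\operatorname{Re}\ell$. At $b=b_-$, a simple root crosses the imaginary axis transversally at $\mathrm i\omega_-$. It has positive real part for $b_-<b<b_+$.

## III. Sustained Oscillation in Four Cells

Consider a ring of four links with $G_{i,i+1}=g$, indices modulo 4, and no other interference. Let $\eta_i=1/\kappa$ and $U_i=\log\gamma$. The point $s_i^*=q_i^*=1$, $\nu_i^*=1/\rho-1$ is a regular fixed point, and $\mathbf A$ is $\rho$ times the cyclic shift.

The Fourier basis splits (6) into four polynomials $\phi_b$, with
$$h=1-\rho^2,\qquad b=\rho^2\tau,\qquad\ell\in\{1\pm\rho,\ 1\pm\mathrm i\rho\}.$$
The two with real $\ell$ are stable, and the other two are conjugate. If $5\rho^2>4$, Lemma 3 gives instability for $\tau_-<\tau<\tau_+$, where
$$\omega_\pm=\tfrac12\big(\rho\pm\sqrt{5\rho^2-4}\big),\qquad\tau_\pm=(\omega_\pm/\rho)^2.\tag{8}$$
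For $\kappa=10$, this gives $\tau_-\approx0.141$ and $\tau_+\approx0.390$.

**Theorem 1:** Let $\kappa=10$ and $\eta_i=1/10$. For each network below, there are a nonempty open interval $I$, a nonempty open set of initial states, and $\bar\delta>0$, such that $\boldsymbol\gamma[t]$ does not converge from these states whenever $\tau\in I$ and $\delta_1\le\bar\delta$:

(a) the ring above;

(b) some four-cell network with $U_i=\log\log(1+\gamma)$ and all off-diagonal gains in $(0,1)$.

In (b), $\mathbf G$ is primitive and the utilities are strictly concave in $\log\gamma$, as assumed in [1].

*Proof:* Appendix B shows that, for $\tau$ slightly above $\tau_-$, the vector field $f_\tau$ of the ring has an asymptotically stable periodic orbit on which all prices are positive. Such an orbit has a smooth strict Lyapunov function $\Phi$ on a neighborhood [11]. Choose a compact sublevel set $\mathcal N=\{\Phi\le\epsilon\}$ on which the loads and prices are positive and $f_\tau\ne0$.

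The derivative $\nabla\Phi\cdot f_\tau$ is bounded above by a negative constant on $\{\epsilon/2\le\Phi\le\epsilon\}$. Hence, for every field $\tilde f$ uniformly close to $f_\tau$ on $\mathcal N$ and every small $\delta_1$, the map $\mathbf u\mapsto\mathbf u+\delta_1\tilde f(\mathbf u)$ preserves $\mathcal N$. Also, $\|\tilde f\|$ is bounded away from zero there. This covers all nearby ratios $\tau$.

Suppose that $\boldsymbol\gamma[t]$ converged along a trajectory in $\mathcal N$. Then $\mathbf q[t]$ would converge, and so would $\mathbf s[t]$ by step 3. The prices are bounded and never projected, so the limit of $\mathbf q[t]$ would be $\kappa\boldsymbol\eta$. Then $\tilde f\to0$ along the trajectory, a contradiction. This proves (a).

For (b), first keep the ring and change the utility. Now $w(\gamma)=\gamma/((1+\gamma)\log(1+\gamma))$ and $\gamma^*=\rho/g$. Divide $\mathbf s$, $\boldsymbol\nu$ and $\tau$ by $w(\gamma^*)$. The resulting field is that of (a), except that $1/q_i$ is multiplied by $w(\gamma_i)/w(\gamma^*)$.

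As functions of the state, $\mathbf q$ and $\gamma_i/\gamma^*$ do not depend on $g$. The extra factor therefore tends to 1 uniformly on $\mathcal N$ as $g\to0$. Fix a small $g$, and then replace the zero off-diagonal gains by sufficiently small positive numbers. Both changes are uniformly small on $\mathcal N$, so the argument above applies. ■

## IV. Convergence Below the Threshold

In this section, link $i$ may use its own step sizes $\delta^s_i$ and $\delta^\nu_i$ for its load and price. We treat the price update as a passive system, following Wen and Arcak [12]. The projection is nonexpansive and $\nu_i^*=[\nu_i^*+\delta_i^\nu(q_i^*-\kappa\eta_i)]^+$. Writing $\Delta$ for the change over one iteration, we therefore have
$$\Delta\sum_i\frac{(\nu_i-\nu_i^*)^2}{2\delta_i^\nu}\le\langle\mathbf z,\mathbf n\rangle+\frac12\sum_i\delta_i^\nu(q_i^*z_i)^2.\tag{9}$$
The question is whether the load update can absorb the term $\langle\mathbf z,\mathbf n\rangle$.

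### A. Local Stability

**Theorem 2:** Suppose that $c_i(\gamma_i^*)\ge c\ge0$ for all $i$, and that
$$\kappa<\kappa^*(c)=\tfrac14\big(3+\sqrt{1+8c}\big)^2.$$
Then there is $\bar\delta>0$ such that, for any step sizes in $(0,\bar\delta]$, the fixed point is Lyapunov stable and $(\mathbf s,\mathbf p,\boldsymbol\gamma)$ converges to $(\mathbf s^*,\mathbf p^*,\boldsymbol\gamma^*)$ from all sufficiently close states.

*Proof:* Let $k=(1+\sqrt{1+8c})/2$, so that $\kappa^*=(k+1)^2$ and $k+c=k(k+1)/2$. Write $c_i$ for $c_i(\gamma_i^*)$. Put $\beta_i=1/(k+c_i)$, $\mathbf x=\mathbf y-\mathbf z$, and
$$V=\sum_i\frac{(\nu_i-\nu_i^*)^2}{2\delta_i^\nu}+\sum_i\frac{w_i^*\beta_i\sigma_i^2}{2\delta_i^s}.$$
With $R^2=\|\boldsymbol\sigma\|^2+\|\mathbf y\|^2$, the load update is
$$\Delta\sigma_i=-\delta_i^s\big(\sigma_i+c_ix_i+z_i+O(R^2)\big).$$
By (4), (9) and the identity $1-\beta_ic_i=k\beta_i$, we obtain $\Delta V\le\sum_iw_i^*T_i+O(R^3+\bar\delta R^2)$, where
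$$T_i=-x_iy_i+\frac{\beta_i}4(kx_i-z_i)^2-\beta_i\Big(\sigma_i-\frac{kx_i-z_i}2\Big)^2.$$
Since $\beta_i\le2/(k(k+1))$, the first two terms are at most
$$-y_i(y_i-z_i)+\frac{(ky_i-(k+1)z_i)^2}{2k(k+1)}=\frac{k+1}{2k}\Big[z_i^2-\Big(1-\frac1{\kappa^*}\Big)y_i^2\Big].$$
Now $\|\mathbf z\|^2\le\rho\|\mathbf y\|^2$ and $\rho<1-1/\kappa^*$. Thus $\sum_iw_i^*T_i$ is negative definite in $(\boldsymbol\sigma,\mathbf y)$.

For small $\bar\delta$, it follows that $\Delta V\le-\epsilon R^2$ near the fixed point, for some $\epsilon>0$. Small sublevel sets of $V$ are therefore invariant, and $\sum_tR[t]^2<\infty$ on them. ■

### B. Convergence From Arbitrary Initial States

The next result covers $\log\log(1+\gamma)$, whose curvature lies in $(0,1)$.

**Theorem 3:** Suppose that $\kappa<2$ and $0\le c_i(\gamma)\le1$ for all $i$ and $\gamma$. Fix an initial state in $\Omega$ and positive numbers $d_i^s,d_i^\nu$. For all sufficiently small $\epsilon>0$, Algorithm LS with steps $\epsilon d_i^s$ and $\epsilon d_i^\nu$ satisfies $(\mathbf s,\mathbf p,\boldsymbol\gamma)\to(\mathbf s^*,\mathbf p^*,\boldsymbol\gamma^*)$.

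*Proof:* Let
$$V=\sum_i\frac{(\nu_i-\nu_i^*)^2}{2d_i^\nu}+\sum_i\frac{w_i^*}{d_i^s}(S_i-1-\log S_i),$$
and put $W_i=w_i(\gamma_i)/w_i^*$. On any compact subset of $\Omega$, (4) and (9) give $\Delta V\le\epsilon\sum_iw_i^*T_i+O(\epsilon^2R^2)$. Dropping the index,
$$\begin{aligned}T&=(Y-Z)(S/Y-1)+(1-1/S)(W/Z-S)\\&=Z-Y+1+\frac WZ-2\sqrt{\frac WY}-\Big(\sqrt{\frac{SZ}Y}-\sqrt{\frac W{SZ}}\Big)^2.\end{aligned}\tag{10}$$
We claim that
$$\frac WZ-2\sqrt{\frac WY}\le\frac1Z-\frac4{Y+1}.\tag{11}$$
The curvature bounds place $W$ between $1$ and $Z/Y$. The left side is convex in $W$, so it suffices to check these two values. At $W=1$, the claim is $2\sqrt Y\le Y+1$. At $W=Z/Y$, put $m=\sqrt Z$, which exceeds $1/2$ because $Z\ge1/\kappa$. The Cauchy-Schwarz inequality and $\sqrt{2m-1}\ge(2m-1)/m$ give
$$\frac{2m-1}Y+\frac1{m^2}\ge\frac{(\sqrt{2m-1}+1/m)^2}{Y+1}\ge\frac4{Y+1},$$
which is (11).

By (11), the terms preceding the square in (10) sum to at most $z^2/(1+z)-\psi(y)$, where $\psi(y)=y^2/(2+y)$. Inequality (5) gives
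$$\sum_iw_i^*\frac{z_i^2}{2\rho+z_i}\le\sum_iw_i^*\psi(y_i).$$
Since $2\rho<1$, the ratio $(2\rho+z_i)/(1+z_i)$ is at most some $\theta<1$ on the compact set. These terms thus contribute at most $-(1-\theta)\sum_iw_i^*\psi(y_i)$.

The square in (10) is at least a positive multiple of $(S-\sqrt{WY}/Z)^2$, and $\sqrt{WY}/Z=1+O(\|\mathbf y\|)$. Hence $\Delta V\le-C\epsilon R^2$ on the compact set, for some $C>0$ and all small $\epsilon$.

It remains to find an invariant compact set. On $\{V\le V[0]\}$, the state is bounded and the loads are bounded away from zero. Summing $r_ip_i=s_iq_i$ gives $\boldsymbol\nu^T\mathbf q=(\mathbf s+\boldsymbol\nu)^T\boldsymbol\eta$, so $\boldsymbol\nu^T\mathbf q$ is also bounded away from zero.

Let $|\boldsymbol\nu|^2=\sum_i\nu_i^2/d_i^\nu$. Choose $0<\epsilon_0\le|\boldsymbol\nu[0]|$ so that $\boldsymbol\nu^T(\mathbf q-\kappa\boldsymbol\eta)\ge0$ whenever $V\le V[0]$ and $|\boldsymbol\nu|\le2\epsilon_0$. At such states the next prices $\boldsymbol\nu'$ satisfy $\sum_i\nu_i\nu_i'/d_i^\nu\ge|\boldsymbol\nu|^2$, so $|\boldsymbol\nu'|\ge|\boldsymbol\nu|$. At all other states, $|\boldsymbol\nu|$ falls by at most $O(\epsilon)$.

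Therefore $\{V\le V[0],\ |\boldsymbol\nu|\ge\epsilon_0\}$ is compact and invariant for small $\epsilon$, and $\sum_tR[t]^2<\infty$. ■

## V. Failure Above the Threshold

### A. Sharpness of the Threshold

**Theorem 4:** Let $U$ be any utility, let $\gamma_0>0$, and let $c$ be the curvature of $U$ at $\gamma_0$. For every $\kappa>\kappa^*(c)$, there is a network with $U_i=U$, $\eta_i=1$, and a primitive gain matrix with entries below 1, such that:

(a) It has a regular fixed point with $\gamma_i^*=\gamma_0$ for all $i$. This point is unstable for every $\delta_1$ and every $\tau$ in a nonempty open interval.

(b) For every sufficiently large integer $T$, there are step sizes $\delta_1,\delta=O(1/T)$ for which Algorithm LS has a $T$-periodic orbit with nonconstant SIRs.

The eigenvalues of $\mathbf A$ have modulus at most $\rho$, whereas Theorem 2 is governed by the larger bound $\|\mathbf A\|\le\sqrt\rho$. We close this gap with chains of shrinking layers. They act as truncated shifts, which have approximate eigenvalues far outside their spectrum [13]. A few additional cells, whose ROT constraints are active, then turn an approximate mode into a true unstable mode.

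Part (b) uses the following lemma, a version of the classical bifurcation at a root of unity [14]. It is proved in Appendix C.

**Lemma 4:** Let a fixed point be regular. Suppose that on $[\tau_1,\tau_2]\subset(0,\infty)$ the matrix $\mathbf J(\tau)$ has a continuous simple eigenvalue $\lambda(\tau)$ with $\operatorname{Im}\lambda>0$ and $\operatorname{Re}\lambda(\tau_1)<0<\operatorname{Re}\lambda(\tau_2)$. Suppose that all eigenvalues other than $\lambda$ and $\bar\lambda$ have negative real part. Then the conclusion of Theorem 4(b) holds.

*Proof of Theorem 4:* It suffices to construct a network of the stated kind that satisfies the hypotheses of Lemma 4.

*Step 1: An unstable mode.* Choose $e\in(1/\kappa,1/\kappa^*(c))$ and put $t=3e/\sqrt{1+8c}$. Then
$$(e+t)^2+8(e+t)(e+ct)=4te\,\kappa^*(c)<4t.\tag{12}$$
In particular, there is $\ell$ with $\operatorname{Re}\ell=(e+t)/2$, $|\ell|^2=t$ and $\operatorname{Im}\ell>0$. Let $a=1-\ell$. Then $|a|^2=1-e<\rho$, and (12) is exactly condition (7) with $h=1-|a|^2+c|1-a|^2$.

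*Step 2: Three chains.* Choose a rational $\theta\in(|a|^2,\rho)$, a length $P\ge2$, and positive integers $m_1,\dots,m_P$ with $m_{l+1}=\theta m_l$. Take three identical chains. Layer $l$ of each chain has $Nm_l$ links, where $N$ will be chosen last.

For $i$ in layer $l$ and $j$ in layer $l+1$ of the same chain, set
$$A_{ij}=\frac{|a|\sqrt\theta}{Nm_{l+1}}.$$
All other entries between chain links are zero. The row sums so far are at most $|a|\sqrt\theta<\rho$, and the column sums are at most $|a|/\sqrt\theta<1$.

There are $K=3P$ layers. In the orthonormal basis of normalized layer indicators, this matrix acts as a $K\times K$ matrix $\mathbf A_0$, equal to $|a|$ times the truncated shift on each chain. Put
$$\mathbf L_0=\mathbf I-\mathbf A_0,\qquad\mathbf H_0=\mathbf I-\mathbf A_0^T\mathbf A_0+c\,\mathbf L_0^T\mathbf L_0.$$

Let $\chi=\exp(2\pi\mathrm i/3)$. Define a unit vector $\mathbf f$ whose entry at layer $l$ of chain $k$ is $K^{-1/2}\chi^k(a/|a|)^l$. Then $\|\mathbf A_0\mathbf f-a\mathbf f\|\le P^{-1/2}$. Fix $P$ so large that the hypotheses of Lemma 3(b) still hold after redefining
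$$\ell=\bar{\mathbf f}^T\mathbf L_0\mathbf f,\qquad h=\bar{\mathbf f}^T\mathbf H_0\mathbf f.$$
Since $\sum_k\chi^{2k}=0$, we also have
$$\mathbf f^T\mathbf f=\mathbf f^T\mathbf L_0\mathbf f=\mathbf f^T\mathbf H_0\mathbf f=0.\tag{13}$$
Let $\boldsymbol\Pi$ be the orthogonal projector onto $\mathcal V=\operatorname{span}(\mathbf f,\bar{\mathbf f})$. It is a real matrix.

*Step 3: The constrained cells.* From now on, $l$ ranges over all $K$ layers. Let $\mu_l>0$ be one minus the column sum in layer $l$, and put
$$\Lambda=\sum_lm_l\mu_l,\qquad u_l=\sqrt{m_l},\qquad v_l=\mu_l\sqrt{m_l}/\Lambda.$$
Then $\mathbf v^T\mathbf u=1$. Both vectors are the same on the three chains, so both are orthogonal to $\mathcal V$.

Let $\boldsymbol\Pi'$ project onto the orthogonal complement of $\mathcal V+\operatorname{span}(\mathbf u)$. Let $\mathbf O$ be a real orthogonal matrix that maps $\mathbf u$ to a multiple of the all-ones vector $\mathbf 1$. For small $\epsilon>0$, the matrix
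$$\mathbf E=\rho\,\mathbf 1\mathbf v^T+\mathbf O(\epsilon^2\boldsymbol\Pi+\epsilon\boldsymbol\Pi')$$
has positive entries. It satisfies $\mathbf{Eu}=\rho\mathbf 1$, $\mathbf 1^T\mathbf E=\rho K\mathbf v^T$, and
$$\mathbf B_\epsilon:=\epsilon^{-4}\mathbf E^T\mathbf E=\boldsymbol\Pi+\epsilon^{-2}\boldsymbol\Pi'+\epsilon^{-4}\rho^2K\,\mathbf{vv}^T.$$
Because $\mathbf v^T\mathbf u\ne0$, the form $\boldsymbol\Pi'+\mathbf{vv}^T$ is positive definite on $\mathcal V^\perp$. Hence $\mathbf E$ is invertible, and $\mathbf B_\epsilon^{-1}\to\boldsymbol\Pi$ as $\epsilon\to0$.

Add $K$ links, called *monitors*. For a monitor $i$ and a link $j$ in layer $l$, set
$$A_{ij}=\frac{E_{il}}{N\sqrt{m_l}},\qquad A_{ji}=\frac1{N\|\mathbf u\|^2}.$$
Entries between monitors are zero. Monitor rows sum to $\rho$, and for large $N$ all other rows sum to less than $\rho$. The graph of $\mathbf A$ is strongly connected and has cycles of lengths 2 and 3, so $\mathbf A$ is primitive.

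Give each link its own cell. With $w_0=\gamma_0U'(\gamma_0)$, define
$$q_i^*=\Big(1-\sum_jA_{ij}\Big)^{-1},\quad p_i^*=\gamma_0q_i^*,\quad G_{ij}=\frac{A_{ij}q_i^*}{p_j^*},\quad s_i^*=\frac{w_0}{q_i^*}.$$
Then $\mathbf q^*=\mathbf{Gp}^*+\mathbf 1$, the active set consists of the monitors, and $G_{ij}=O(1/N)$.

Set $\nu_i^*=0$ on the chains. On the monitors, define $\nu_i^*$ by $w_0+\kappa\nu_i^*=w_0N\Lambda/(\rho K)$, so that $\nu_i^*>0$ for large $N$. In the second identity of (2), the monitors contribute $w_0\mu_l$ to each column in layer $l$, and the chains contribute $w_0$ to each monitor column. That identity therefore holds, which gives $r_j^*p_j^*=w_0$ for all $j$. We have a fixed point, and it is regular because $\mathbf E$ is invertible.

*Step 4: The spectrum.* The weights $w_i^*$ are equal, so adjoints are transposes. Let $\mathcal W$ be the $2K$-dimensional space spanned by the layer indicators and the monitor coordinates. On $\mathcal W^\perp$, both $\mathbf A$ and $\mathbf A^T$ vanish, so $\mathbf Q=\lambda(\lambda+1+c)\mathbf I$ there. On $\mathcal W$,
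$$\mathbf A=\begin{pmatrix}\mathbf A_0&O(N^{-1/2})\\N^{-1/2}\mathbf E&0\end{pmatrix}.$$
Parametrize the step ratio by $b=\tau\kappa^2\epsilon^4/(w_0N)$. For fixed $\epsilon$, as $N\to\infty$,
$$\mathbf Q|_{\mathcal W}\to\mathbf Q_\epsilon\oplus\lambda(\lambda+1+c)\mathbf I_K,\qquad\mathbf Q_\epsilon=\lambda^2\mathbf L_0+\lambda\mathbf H_0+b(\lambda+1)\mathbf B_\epsilon.\tag{14}$$

As $\epsilon\to0$, the matrix $\mathbf B_\epsilon^{-1}\mathbf Q_\epsilon$ tends to $\boldsymbol\Pi(\lambda^2\mathbf L_0+\lambda\mathbf H_0)+b(\lambda+1)\mathbf I$, locally uniformly in $(\lambda,b)$. This limit is block triangular with respect to $\mathcal V\oplus\mathcal V^\perp$. By (13), its determinant is
$$\phi_b(\lambda)\,\overline{\phi_b(\bar\lambda)}\,\big(b(\lambda+1)\big)^{K-2}.\tag{15}$$

By Lemma 3, there are a short interval $[b_1,b_2]$ around $b_-$ and a small disc around $\mathrm i\omega_-$ with the following properties. For each $b$ in the interval, (15) has one simple root inside the disc and none on its boundary. That root has negative real part at $b_1$ and positive real part at $b_2$. Apart from it and its conjugate, all roots lie in the open left half-plane.

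The proof of the bound in Lemma 2 applies to $\mathbf Q_\epsilon$, since $\|\mathbf A_0\|\le\sqrt\rho$. Its roots in the closed right half-plane are thus bounded independently of $\epsilon$. By Rouché's theorem, $\det\mathbf Q_\epsilon$ has the same properties as (15) for small $\epsilon$, uniformly on $[b_1,b_2]$. Fix such an $\epsilon$.

The limit in (14) has an invertible leading coefficient, so all roots converge as $N\to\infty$. It has exactly $K$ roots at zero. By Lemma 2, so does $\det\mathbf Q|_{\mathcal W}$, since $(M-K)-(M-2K)=K$. Hence no nonzero root approaches zero. For large $N$, the eigenvalues of $\mathbf J$ satisfy the hypotheses of Lemma 4, and both (a) and (b) follow. ■

Theorems 2 and 4 show that, over networks with a common utility $U$, the threshold for local stability under all small step sizes is exactly $\kappa^*(\inf_\gamma c(\gamma))$. Table I lists some values. For the $\alpha$-fair utility of the rate $\log(1+\gamma)$,
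$$c(\gamma)=\frac{\alpha\gamma}{(1+\gamma)\log(1+\gamma)}-\frac1{1+\gamma},$$
which tends to zero as $\gamma\to\infty$.

**TABLE I. ROT thresholds for local stability**

| Utility | $\inf c$ | Threshold | dB |
|---|---|---|---|
| $\alpha$-fair in Shannon rate, $\alpha\ge1$ | 0 | 4 | 6.02 |
| $\log\gamma$ | 0 | 4 | 6.02 |
| $-1/\gamma$ | 1 | 9 | 9.54 |
| $-1/\gamma^2$ | 2 | $(13+3\sqrt{17})/2$ | 11.03 |

*Remarks:*

1) For proportional fairness in rate, $c(\gamma)<1$, so $\kappa^*(c(\gamma))<9$. At the 10 dB limit simulated in [1], a counterexample therefore exists at every operating SIR.
2) The networks in Theorem 4 are large worst-case gain matrices, and we do not claim that their periodic orbits attract. Theorem 1 supplies the small and robust example.

### B. The Required Separation of Time Scales

Define the dimensionless step ratio $\hat\tau=\tau\max_{i\in\mathcal A}(\kappa\eta_i)^2/w_i^*$.

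**Theorem 5:** If $\hat\tau\le1/(2\kappa^2)$, then a regular fixed point is locally asymptotically stable for sufficiently small $\delta_1$. The four-cell ring is unstable for every $\delta_1$ when $\hat\tau\in(\tau_-,\tau_+)$, where $\tau_-\sim4/\kappa^2$ and $\tau_+\to1$ as $\kappa\to\infty$.

*Proof:* Suppose that $\mathbf J$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$. It is nonzero by Lemma 2. Pairing (6) with a unit vector in its kernel gives $\ell\lambda^2+(h+b)\lambda+b=0$, where
$$h\ge1/\kappa,\qquad0\le b<\hat\tau,\qquad|1-\ell|<1.$$
In particular, $\operatorname{Re}\ell>0$ and $(\operatorname{Im}\ell)^2\le2\operatorname{Re}\ell$.

If $b=0$, then $\lambda=-h/\ell$ has negative real part, a contradiction. Otherwise, Lemma 3(a) and continuity give $b'\in(0,b]$ for which $\phi_{b'}$ has an imaginary root. Then
$$\kappa^{-2}\le(h+b')^2=b'(\operatorname{Im}\ell)^2/\operatorname{Re}\ell\le2b'<\kappa^{-2},$$
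again a contradiction.

Thus all eigenvalues of $\mathbf J$ have negative real part, which gives stability on the invariant face for small $\delta_1$. Sufficiently close states reach that face in one step. The second claim follows from (8), since $\hat\tau=\tau$ for the ring. ■

## VI. Conclusion

Small step sizes alone do not make the simultaneous load and price updates of [1] converge. Local stability for every ratio of step sizes is guaranteed below $\kappa^*(c)$ and can fail at every larger ROT limit. Slowing the prices restores local stability at regular optima, and in the worst case the normalized ratio must then be of order $\kappa^{-2}$.

We have not treated the boundary value $\kappa=\kappa^*(c)$, diminishing step sizes, or the power-constrained case. It also remains open whether the convergence from arbitrary initial states in Theorem 3 extends from $\kappa<2$ to $\kappa<4$.

## Appendix A: Proofs of Lemmas 2 and 3

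*Lemma 2:* Linearizing (3) and the updates gives
$$\mathbf{Ly}=\mathbf L^\dagger\boldsymbol\sigma-\mathbf A^\dagger\mathbf n,\qquad\dot{\boldsymbol\sigma}=-\boldsymbol\sigma-(\mathbf{CL}+\mathbf A)\mathbf y,\qquad\dot{\mathbf n}=\tau\mathbf{DAy},$$
with $\mathbf n$ supported on $\mathcal A$. Replace differentiation by multiplication by $\lambda$, and compute the determinant of this system in two ways. Eliminating $\mathbf y$ gives $\det\mathbf L\det(\lambda\mathbf I-\mathbf J)$. Eliminating $\boldsymbol\sigma$ and $\mathbf n$ gives
$$(\lambda+1)^M\lambda^{|\mathcal A|}\det\Big[\mathbf L+\frac{\mathbf L^\dagger(\mathbf{CL}+\mathbf A)}{\lambda+1}+\frac{\tau\mathbf B}\lambda\Big].$$
The stated formula follows from $\mathbf L+\mathbf L^\dagger\mathbf A=\mathbf I-\mathbf A^\dagger\mathbf A$.

A null vector of $\mathbf J$ satisfies $\mathbf{DAy}=0$ and $\mathbf{Hy}=-\mathbf A^\dagger\mathbf n$. Hence $\langle\mathbf y,\mathbf{Hy}\rangle=-\langle\mathbf{Ay},\mathbf n\rangle=0$. This forces $\mathbf y=\boldsymbol\sigma=0$, and regularity then gives $\mathbf n=0$.

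Finally, let $\lambda\ne0$ be a root with $\operatorname{Re}\lambda\ge0$. Pairing (6) with a unit null vector gives $\ell\lambda^2+(h+b)\lambda+b=0$, where $h>0$, $b\ge0$ and $|1-\ell|\le\sqrt\rho$. Dividing by $\lambda$ gives $|\lambda\ell|=|h+b+b/\lambda|\ge b$. Dividing by $\lambda^2$ and taking real parts gives $\operatorname{Re}\ell\le b/|\lambda|^2$. Together these yield $|\lambda|\le|\ell|/\operatorname{Re}\ell\le2/(1-\sqrt\rho)$. ■

*Lemma 3:* The reciprocals $\zeta=1/\lambda$ of the roots solve $b\zeta^2+(h+b)\zeta+\ell=0$. Their sum is negative, so at most one lies in the closed right half-plane. For small $b$, the roots are $-h/\ell+O(b)$ and $-b/h+O(b^2)$. Separating real and imaginary parts of $\phi_b(\mathrm i\omega)$ completes (a).

At an imaginary root, the derivative
$$\frac{d\zeta}{db}=-\frac{\zeta^2+\zeta}{2b\zeta+h+b}$$
has real part of the same sign as $h-b$. Since $\omega_-\omega_+\operatorname{Re}\ell=h$, we have $b_-<h$. Imaginary roots occur only at $b_\pm$, so (b) follows. ■

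## Appendix B: The Stable Cycle of the Ring

We use the Hopf bifurcation theorem in the following form [15, Ch. 1]. Suppose that a simple conjugate pair of eigenvalues of a smooth family of vector fields crosses transversally into the right half-plane as $\tau$ increases through $\tau_-$, while all other eigenvalues have negative real part. Then there is a smooth family of periodic solutions of amplitude $\epsilon$, at $\tau=\tau_-+\tau''\epsilon^2+o(\epsilon^2)$. If $\tau''>0$, they are orbitally asymptotically stable for small $\epsilon$.

Section III verifies the spectral hypotheses, with $\rho=0.9$ and $\omega_-=(9-\sqrt5)/20$. It remains to compute $\tau''$. The ring obeys
$$\dot\sigma_i=-\sigma_i-z_i+z_i^2-z_i^3+\cdots,\qquad\dot n_i=\tau z_i,$$
together with the identity $r_{i+1}p_{i+1}=s_{i+1}q_{i+1}$, which reads
$$z_i/\rho+(\rho+z_i)(\sigma_i+n_i)=\sigma_{i+1}+z_{i+1}+\sigma_{i+1}z_{i+1}.\tag{16}$$

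The critical mode at link $k$ is $X=(-\mathrm i)^k\exp(\lambda t)$, with $\lambda$ imaginary. Normalize the coefficient of $X$ in $z$ to be $\epsilon$, and expand
$$z=(\epsilon X+\epsilon^2z_2X^2+\text{c.c.})+\epsilon^2z_0+O(\epsilon^3).$$
Expand $\sigma$ and $n$ in the same way; subscripts now denote harmonics. The differential equations give
$$\sigma_1=\frac{-1}{1+\lambda},\quad n_1=\frac\tau\lambda,\quad z_0=0,\quad\sigma_0=2,\quad\sigma_2=\frac{1-z_2}{1+2\lambda},\quad n_2=\frac{\tau z_2}{2\lambda}.$$
They also add $\epsilon^3(2z_2-3)/(1+\lambda)$ to the coefficient of $X$ in $\sigma$.

The constant and $X^2$ terms of (16) give
$$\sigma_0+n_0=2/\rho,\qquad(1+1/\rho)z_2+(1+\rho)\sigma_2+\rho n_2+2\sigma_1+n_1=0.$$
The $X$ term gives $F(\lambda,\tau)+\epsilon^2\Gamma=o(\epsilon^2)$, where
$$F=1/\rho+\rho(\sigma_1+n_1)+\mathrm i(1+\sigma_1),$$
$$\Gamma=\frac{(\rho+\mathrm i)(2z_2-3)}{1+\lambda}+\Big[\frac2\rho+\sigma_2+n_2+z_2(\bar\sigma_1+\bar n_1)\Big]+\mathrm i\,[2+\sigma_2+z_2\bar\sigma_1].$$

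At $\lambda=\mathrm i\omega_-$ and $\tau=\tau_-$, all of these numbers lie in $\mathbb Q(\sqrt5,\mathrm i)$. To three decimals,
$$\begin{aligned}\sigma_1&=-0.897+0.303\,\mathrm i,&n_1&=-0.418\,\mathrm i,&z_2&=0.774+0.193\,\mathrm i,\\\sigma_2&=0.066-0.237\,\mathrm i,&n_2&=0.040-0.162\,\mathrm i,&\Gamma&=0.402+0.468\,\mathrm i,\\F_\lambda&=2.298+0.223\,\mathrm i,&F_\tau&=-2.661\,\mathrm i.\end{aligned}$$
If the frequency is $\omega_-+\omega''\epsilon^2+o(\epsilon^2)$, then $\mathrm i\omega''F_\lambda+\tau''F_\tau+\Gamma=0$. Multiplying by $\bar F_\lambda$ and taking real parts gives
$$\tau''=-\frac{\operatorname{Re}(\Gamma\bar F_\lambda)}{\operatorname{Re}(F_\tau\bar F_\lambda)}\approx\frac{1.029}{0.593}>0.\qquad■$$

## Appendix C: Proof of Lemma 4

The simple eigenvalue $\lambda(\tau)$ is real analytic. Let $\tau_0$ be the first zero of its real part, and put $\varphi=\arg\lambda-\pi/2$. Then $\varphi>0$ to the left of $\tau_0$ and $\varphi(\tau_0)=0$. By analyticity, $\varphi'\ne0$ on some open interval ending at $\tau_0$.

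For large $T$, choose $\tau$ in that interval with $\varphi(\tau)=\pi/T$, and set $\delta_1=2\sin(\pi/T)/|\lambda(\tau)|$. Then
$$\mu(\delta_1,\tau):=1+\delta_1\lambda(\tau)=\exp(2\pi\mathrm i/T).$$
Since $\varphi'\ne0$, the real derivative of $\mu:\mathbb R^2\to\mathbb C$ is invertible at this point. For large $T$, all eigenvalues of $\mathbf I+\delta_1\mathbf J$ other than $\mu$ and $\bar\mu$ lie strictly inside the unit disc.

Choose linear coordinates $(\xi,\boldsymbol\zeta)$ centered at the fixed point and smooth in $\tau$, with $\xi\in\mathbb C$, in which the linearized map is $(\mu\xi,\mathbf K\boldsymbol\zeta)$. We seek a $T$-periodic orbit $\epsilon(\xi[t],\boldsymbol\zeta[t])$ in which the coefficient of $\exp(2\pi\mathrm it/T)$ in $\xi[t]$ equals 1. After division by $\epsilon$, the orbit equations are smooth at $\epsilon=0$ and read
$$\xi[t+1]-\mu\xi[t]=O(\epsilon),\qquad\boldsymbol\zeta[t+1]-\mathbf K\boldsymbol\zeta[t]=O(\epsilon).$$
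At $\epsilon=0$ they are solved by $\xi[t]=\exp(2\pi\mathrm it/T)$ and $\boldsymbol\zeta=0$.

Take as unknowns $(\delta_1,\tau)$, the other Fourier coefficients of $\xi$, and $\boldsymbol\zeta$. The derivative in these unknowns is block diagonal. Its blocks are $-d\mu$, the nonzero numbers $\exp(2\pi\mathrm ik/T)-\mu$ for $k\not\equiv1\pmod T$, and the cyclic shift minus $\mathbf K$. All are invertible. The implicit function theorem gives a nonconstant periodic orbit for small $\epsilon\ne0$, with step sizes as close to the chosen ones as desired.

If $\boldsymbol\gamma$ were constant on this orbit, $\mathbf q$ would be constant too. The load update would then be an affine contraction, and the active prices would have constant increments. Periodicity would make the whole orbit constant, a contradiction. ■
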